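# Fuzzy ART on Random Analog Patterns: The Breakdown of One-Pass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—*This paper studies how many list presentations Fuzzy ART needs on random analog data. We assume fast learning, a fixed dimension $M\ge2$, a fixed vigilance $2/3\le\rho<1$, and a long list of $P$ independent patterns whose density on the unit cube is bounded above and away from zero. The presentation orders do not depend on the data. If the choice parameter $\alpha$ is smaller than $1/P$ by a suitable power of $\log P$, one presentation suffices with probability tending to one. If $\alpha$ lies between $C(\log P)/P$ and a small constant, then with probability bounded away from zero the number of presentations is $1/\alpha$, up to a factor of order $\log P$. The lower bound holds with probability arbitrarily close to one when $\rho$ is close enough to 1. Thus a polylogarithmic change in $\alpha$ can raise the number of presentations from one to at least a constant times $P/\log^2P$. We also show that for $\alpha\le c/\sqrt P$ the number of templates is polylogarithmic in $P$ with probability tending to one.*

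**Keywords**—Neural network, Clustering, Adaptive resonance theory, Fuzzy ART, Choice parameter, Average-case analysis, Category proliferation.

## 1. INTRODUCTION

Fuzzy ART was introduced by Carpenter, Grossberg, and Rosen (1991) to cluster analog data. They showed that it learns a list in one pass in the conservative limit $\alpha\to0$. A small number of training epochs is still counted among the main advantages of ART networks (Brito da Silva, Elnabarawy, & Wunsch, 2019).

Huang, Georgiopoulos, and Heileman (1995) asked what happens when $\alpha$ has an actual positive value. For binary patterns they proved that $\alpha\le\rho/(1-\rho)$ guarantees one-pass learning. They pointed out that their argument gives no explicit condition for analog patterns. They also reported that their simulations with random patterns never needed more than three presentations. Later work described the order of search for general $\alpha$ (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996) and bounded the training time of a variant with very large $\alpha$ (Georgiopoulos, Dagher, Heileman, & Bebis, 1999).

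Two questions remain. How small must $\alpha$ be for a typical analog list to be learned in one pass? And is learning still fast when $\alpha$ is somewhat larger? We address both for $P$ independent patterns with a density bounded above and away from zero, in fixed dimension $M\ge2$ and with $2/3\le\rho<1$. The answer to the first question is $1/P$, up to logarithmic factors. The answer to the second is no. For $C(\log P)/P\le\alpha\le\alpha_0$, at least $c/(\alpha\log P)$ presentations are needed with probability bounded away from zero, and with probability near one when $\rho$ is near 1. This bound gets worse as $\alpha$ is made smaller.

The reason is that, for every $\alpha>0$, a small category takes patterns from the edge of a larger neighbor. On dense data this continues until the two have nearly equal sizes, and each step closes at most a fraction $\alpha$ of the difference.

We divide the results into access properties (Section 3), template properties (Section 4), covering properties (Section 5), and bounds on the number of list presentations (Section 6). The main results are Theorems 6.1 and 6.2.

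## 2. PRELIMINARIES—NOTATION

A pattern $\mathbf a\in[0,1]^M$ is presented as $\mathbf I=(\mathbf a,\mathbf a^c)$. Nodes are searched in decreasing order of $T_j=|\mathbf I\wedge\mathbf W_j|/(\alpha+|\mathbf W_j|)$, where $\wedge$ is the componentwise minimum and $|\cdot|$ is the sum of components. The first node with $|\mathbf I\wedge\mathbf W_j|\ge\rho M$ is chosen, and its template becomes $\mathbf I\wedge\mathbf W_j$. Uncommitted nodes have all weights equal to 1. We assume the following throughout.

1. Learning is fast, as just described. An uncommitted node is always available, and ties go to the smallest index.
2. $M\ge2$, $2/3\le\rho<1$, and $0<\alpha\le1/8$.
3. The patterns $\mathbf a_1,\dots,\mathbf a_P$ are independent, with a common law $\mu$ whose density lies between $1/b$ and $b$ on $[0,1]^M$.
4. The first presentation uses the order $1,\dots,P$. Later orders are fixed in advance or drawn independently of the patterns. Cyclic presentation and random reshuffling are both included.

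Following Carpenter et al. (1991), we identify a committed template $(\mathbf u,\mathbf v^c)$ with the closed *box* $R=\prod_i[u_i,v_i]$. The *size* $\sigma(R)$ of a box is the sum of its side lengths, and $d(\mathbf a,R)$ is the $\ell_1$ distance from $\mathbf a$ to $R$. Then

$$|\mathbf W|=M-\sigma(R),\qquad |\mathbf I\wedge\mathbf W|=M-\sigma(R)-d(\mathbf a,R).\tag{1}$$

Put $s=M(1-\rho)$. A box passes the vigilance test, and is called *eligible* for $\mathbf a$, if $\sigma(R)+d(\mathbf a,R)\le s$. An eligible box has $T\ge\rho M/(\alpha+M)>1/2$, while an uncommitted node has $T<1/2$. Hence $\mathbf a$ chooses the eligible box of least *cost*

$$1-T=\frac{\alpha+d(\mathbf a,R)}{\alpha+M-\sigma(R)}.\tag{2}$$

That box is replaced by the smallest box containing it and $\mathbf a$, so its size grows by $d(\mathbf a,R)$. If no box is eligible, a new box $\{\mathbf a\}$ is created. A box that is ineligible for a point remains so as it grows.

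A point is *covered* if it lies in some box. Covered patterns create no boxes, so all boxes are created in the first presentation. Let $N$ be their number, and let $\Lambda$ be the last presentation in which a weight changes. If a presentation changes nothing, then no later one does. A pattern enlarges each box at most once, and therefore

$$\Lambda\le1+NP.\tag{3}$$

The letters $c$ and $C$ denote positive constants that depend only on $M,\rho,b$ and may change from line to line. The term $o(1)$ tends to zero as $P\to\infty$, uniformly in $\alpha$. *With high probability* means with probability $1-o(1)$.

If the events of a finite sequence have conditional probabilities $p_t$ given the past, and $X$ of them occur, then

$$\Pr\Big(X\ge2\sum_tp_t+y\Big)\le e^{-y}.\tag{4}$$

This follows from Markov's inequality, since $\exp(X-(e-1)\sum p_t)$ has mean at most 1.

## 3. ACCESS PROPERTIES

In this section we describe when a pattern prefers a box that does not contain it. Lemma 3.1 collects elementary comparisons of the kind developed by Georgiopoulos et al. (1996). Proposition 3.1 shows how strongly they restrict a stable set of templates.

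**LEMMA 3.1.**

(a) *If $\mathbf a$ chooses $R$, and $R'$ is eligible, then the new size of $R$ is at most $\max\{\sigma(R),\sigma(R')\}+d(\mathbf a,R')$.*

(b) *If $\mathbf a$ chooses $R$ and lies in $R'$, then $d(\mathbf a,R)\le\alpha(\sigma(R')-\sigma(R))\le\alpha s$.*

(c) *Suppose that $\mathbf a$ is covered, that every box containing it has size at least $\sigma(R)+g$, and that $0<d(\mathbf a,R)\le\alpha g/(2M)$. Then presenting $\mathbf a$ enlarges some box.*

*Proof.* Write $\sigma,\sigma'$ for the sizes of $R,R'$, and $d,d'$ for their distances from $\mathbf a$. In (a), if $\sigma\le\sigma'$, comparing the values of $T$ gives $M-\sigma-d\ge M-\sigma'-d'$. If $\sigma>\sigma'$, comparing costs gives $d\le d'$.

When $\mathbf a\in R'$, the cost of $R$ is at most that of $R'$ exactly when

$$d\le\frac{\alpha(\sigma'-\sigma)}{\alpha+M-\sigma'},\tag{5}$$

and the same holds with strict inequalities. The denominator lies strictly between 1 and $2M$, which gives (b). In (c), $R$ is eligible because $\sigma+d\le\sigma+g\le s$. By (5) it costs strictly less than every box containing $\mathbf a$. ■

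**PROPOSITION 3.1.** *Suppose that learning is complete and that any two patterns are joined by a chain of patterns with steps of $\ell_1$ length at most $\zeta$. If $\mathbf W$ is chosen by some pattern and $\mathbf W'$ is any committed template, then*

$$\alpha+|\mathbf W'|\le(1+\zeta/\alpha)^{N-1}(\alpha+|\mathbf W|).$$

*Proof.* Let $f(\mathbf a)=\alpha+|\mathbf W_j|$, where $j$ is the node chosen by $\mathbf a$. Every box costs at least $\alpha/f(\mathbf a)$ for $\mathbf a$, since by (5) a cheaper one would be eligible. So the box $R'$ of $\mathbf W'$ satisfies

$$\alpha+|\mathbf W'|\le\big(1+d(\mathbf a,R')/\alpha\big)f(\mathbf a).$$

Taking $\mathbf a\in R'$ gives $\alpha+|\mathbf W'|\le\max f$. The same inequality shows that $f$ changes by a factor of at most $1+\zeta/\alpha$ along each step of a chain. Hence consecutive values in the range of $f$ differ by at most this factor, and there are at most $N$ values. ■

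**REMARKS.** When $N\zeta$ is small compared with $\alpha$, all categories in use must have nearly the same size. Section 6 shows that reaching such a state can be slow.

## 4. TEMPLATE PROPERTIES

In this section we bound the number of templates. Lemma 4.1 shows that a small number of boxes can cover the sample only by covering most of the cube. Theorem 4.1 combines this with a bound on how often new boxes appear.

After $t$ patterns of the first presentation, let $N_t$ be the number of boxes, $V_t$ the uncovered set, and $v_t=\mu(V_t)$. The lemma is the sample compression argument of Littlestone and Warmuth (see Floyd & Warmuth, 1995).

**LEMMA 4.1.** *Start from any given finite set of boxes, possibly empty, and present $t\ge2$ independent patterns with law $\mu$. With probability at least $1-t^{-2}$,*

$$v_t\le16MN_t(\log t)/t.$$

*Proof.* Fix a value $n$ of $N_t$ and put $v=16Mn(\log t)/t$. We may assume $v<1$, so that $2Mn\le t/2$. Each of the $2Mn$ faces is at its initial position or at a coordinate of one of the patterns. This gives at most $(t+1)^{2Mn}\le t^{4Mn}$ descriptions of the boxes by pattern indices.

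For a fixed description, at least $t/2$ patterns are independent of the boxes. The probability that the boxes cover all of these and miss a set of measure greater than $v$ is at most $e^{-vt/2}=t^{-8Mn}$. Summing over descriptions and over $n\ge1$ proves the lemma. ■

**THEOREM 4.1.** *There is $c_0>0$ such that, if $\alpha^2P\le c_0$, then with high probability*

$$N\le C(\log P)^{4M+3},\qquad U\le C(\log P)^{4M+5},$$

*where $U$ is the number of patterns that are uncovered when first presented.*

*Proof.* We work within the first presentation.

*Step 1: two estimates.* A fresh pattern lies at a distance in $(0,\alpha s]$ from a given box with probability at most $2Mb\alpha s$. Apply (4) with $y=2\log P$ to each node index, and use Lemma 3.1(b). With high probability, covered patterns add at most

$$\alpha s\,(4Mb\alpha sP+2\log P)\le s/2\tag{6}$$

to the size of each box, provided that $c_0$ is small. Also, Lemma 4.1 applied for all $t\ge\log P$ gives, with high probability,

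$$\sum_{t<P}v_t\le C_0N\log^2P.\tag{7}$$

*Step 2: noncritical times.* Let $H_t\subseteq V_t$ be the set of points with no eligible box, and put $\varepsilon=1/(4C_0\log^2P)$. Call $t$ *critical* if $\mu(H_t)\ge\varepsilon v_t$ and $v_t>P^{-2}$. Pattern $t+1$ creates a box with conditional probability $\mu(H_t)$. By (4) and (7), with high probability at most $N/2+2\log P$ boxes are created immediately after noncritical times.

*Step 3: critical times.* Partition the unit cube into a constant number $K$ of subcubes of size at most $s/2$. A *trial* begins at each critical time $t<P$ at which no trial is in progress. It ends when $2M$ further patterns have fallen in the fixed set $V_t$. To define the outcome of the last trial, continue the random sequence beyond $P$. At most $2M$ boxes are created during a trial, and every box not counted in Step 2 is created during one.

At the start of a trial, choose a subcube $Q$ such that $S=H_t\cap Q$ has measure at least $\varepsilon v_t/K$. For each coordinate $i$, let $S_i^-$ and $S_i^+$ be the parts of $S$, each of measure $\mu(S)/(4M)$, on which that coordinate is smallest and largest. Such strips are familiar from rectangle learning (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). The trial *succeeds* if its patterns fall in $S_1^-,S_1^+,\dots,S_M^-,S_M^+$, in that order. Given the past, this has probability at least

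$$q=\big(\varepsilon/(4MK)\big)^{2M}.$$

Consider a successful trial completed by time $P$. Its first pattern creates a box. All older boxes remain ineligible for the points of $S$. By (6), the new box and $Q$ fit together in a box of size at most $s$ throughout the trial, so the new box remains eligible. It therefore ends up containing all $2M$ patterns, and hence at least half of $S$. Thus the trial multiplies the uncovered measure by at most $1-\varepsilon/(2K)$.

After $J=\lceil4K(\log P)/\varepsilon\rceil$ successes, no time is critical. By the Chernoff bound, with high probability at most $\lceil2J/q\rceil$ trials begin. Together with Step 2, this gives

$$N\le N/2+2\log P+2M\lceil2J/q\rceil,$$

so $N\le C(\log P)^{4M+3}$. Finally, (4) and (7) give $U\le CN\log^2P$ with high probability. ■

**REMARKS.** Some assumption on the list is necessary, even with complement coding. If $s\le1$, list the two endpoints of each of many disjoint segments of length $s$ parallel to the first axis. Each segment becomes a box, so $N=P/2$.

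## 5. COVERING PROPERTIES

In this section we show that the first presentation can produce boxes of unequal sizes in a region that no other box ever enters. Lemma 5.1 builds such an arrangement from finitely many patterns. Propositions 5.1 and 5.2 bound the probability that it appears and persists.

A *grid* is a division of a box $\Omega$, lying in the interior of the unit cube, into congruent *cells*, with at least three cells along each axis. Let $\sigma_0$ be the size of a cell and $\ell$ its shortest side. The grid is *admissible* if

$$\sigma_0<s<\sigma_0+\ell/2.\tag{8}$$

Fix a cell $Z$ that does not touch the boundary of $\Omega$. The *block* consists of the $3^M$ cells that touch $Z$, including $Z$.

**LEMMA 5.1.** *For an admissible grid and every sufficiently small $\theta>0$, there are $\alpha_0>0$ and nonempty open sets $O_1,\dots,O_n$ with the following property. If $\alpha\le\alpha_0$ and an empty network receives one pattern from each set, in order, then it forms exactly one box $R_Y$ for each cell $Y$, and:*

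(a) *$R_Y$ contains $Y$, and each of its faces is within $\theta$ of the corresponding face of $Y$;*

(b) *some cell $Y$ of the block has $\sigma(R_Y)\ge\sigma(R_Z)+\theta/4$.*

*If the grid, $\theta$, and $s$ are scaled by a common factor, the sets $O_i$ may be scaled by that factor.*

*Proof.* We first construct one sequence of patterns. All boxes in it have size at most $\sigma_0+2M\theta<s$.

Suppose that a segment leaves a face of a box perpendicularly and has distance at least $d'>0$ from all other boxes. Present patterns along it, spaced at most $d'/4$ apart. The denominators in (2) differ by a factor of less than $3/2$. Hence, if $\alpha\le d'/4$, each of these patterns strictly prefers the given box. We say that the face is *pushed* along the segment.

Index the cells by $(z_1,\dots,z_M)$, with $Z$ at the origin. A *row* consists of the cells with given $z_2,\dots,z_M$, and it is even or odd according to the parity of their sum. The two faces perpendicular to the first axis are the left and right *ends*, and the others are *sides*. The *offset* of a face is its signed distance outward from the corresponding face of its cell, in units of $\theta/4$.

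*Stage 1.* Treat the cells one at a time, first those with $z_1$ even and then those with $z_1$ odd. Present the center of the cell. Existing boxes have size at least $\sigma_0-2M\theta$ and distance at least $\ell/2-\theta$ from this point. By (8) they are ineligible, so a box is created.

Push its sides, along lines through the center, to offset $-4$ if $z_1$ is even and $-3$ if $z_1$ is odd. Then push its ends along a line lying in one of its sides. The left end goes to offset 1. The right end goes to offset 1 in an even row and offset 3 in an odd row.

These segments avoid all other boxes. Boxes of other rows lie inside their own rows. The neighbors in the same row do not yet exist when $z_1$ is even, and they are strictly thinner when $z_1$ is odd.

*Stage 2.* Treat the cells in increasing order of $z_1$, and for each $z_1$ treat even rows before odd rows. We push every side to offset 1.

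In an even row, use the line through the center. The facing box is untreated and has side offset at most $-3$, so the segment avoids it.

In an odd row, first push the side to offset $-2$ along the line through the center. The facing box enters the cell by only one unit, so this segment avoids it. Complete the push along the parallel line whose first coordinate is two units beyond the right end of the cell. This line meets the box being treated, and it passes beyond the even-row boxes with the same $z_1$. The boxes with first index $z_1+1$ are untreated and have side offsets at most $-3$. Hence the segment from offset $-2$ to offset 1 avoids them too.

All offsets are now 1, except for right ends in odd rows, which have offset 3. Boxes in odd rows therefore exceed $R_Z$ in size by $\theta/2$, and (a) and (b) hold with room to spare.

The sequence is finite, so one $\alpha_0$ serves for all pushes. Every decision holds with a positive margin, uniformly for $\alpha\le\alpha_0$. We may therefore replace each pattern by a small open neighborhood. Only distances, their comparison with $s$, and the factor $3/2$ were used, which gives the statement about scaling. ■

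We call a run *anchored* on the grid if, at some moment of the first presentation, the network has boxes $R_Y$ satisfying Lemma 5.1(a) and (b), and from then on:

(A1) every $R_Y$ has size at most $\sigma_0+\ell/10$;

(A2) no box other than the $R_Y$ meets the block.

Since $R_Y\supseteq Y$, condition (A1) keeps each face of $R_Y$ within $\ell/10$ of the corresponding face of $Y$. The run is *fully anchored* if, in addition, it creates no other boxes at all.

**PROPOSITION 5.1.** *There is $\kappa=\kappa(M,b)>0$ such that, if $s\le1/8$ and $\alpha\le\alpha_0(M,\rho)$, the run is anchored on some grid with probability at least*

$$1-\exp\big(-\kappa(1-\rho)^{-M}\big)-o(1).$$

*The values of $\ell$ and $\theta$ depend only on $M$ and $\rho$.*

*Proof.* Place $\lfloor1/(8s)\rfloor^M\ge(16s)^{-M}$ cubes of side $8s$, with disjoint interiors, in the unit cube. Call them *sites*. Center in each site a grid of $(2M+5)^M$ cubical cells of side $\ell=s/(M+1/10)$, with central cell $Z$. Then $s=\sigma_0+\ell/10$, so the grid is admissible. Its distance from the complement of the site exceeds $3s/2$. Apply Lemma 5.1 with $\theta$ a fixed small multiple of $s$.

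Continue the random sequence indefinitely. Call a site *good* if the first $n$ patterns falling in it lie in its sets $O_1,\dots,O_n$, in order. The subsequences falling in different sites are independent. Each site is good with probability at least

$$\prod_{i=1}^n\frac{\operatorname{vol}(O_i)}{b^2(8s)^M}>0,$$

and by scaling this number does not depend on $\rho$. With high probability every site receives $n$ of the first $P$ patterns. Thus, with the probability stated, some good site is completed during the first presentation.

Consider that site. Its first $n$ patterns are farther than $s$ from all patterns outside the site. Vigilance prevents the two groups from sharing a box, so the construction of Lemma 5.1 is undisturbed. Condition (A1) follows from vigilance.

Every other box is created at a point outside $\Omega$. Before the construction ends, that point lies outside the site. Afterwards, all of $\Omega$ is covered. The block is at distance $(M+1)\ell>s$ from the complement of $\Omega$, so (A2) holds. ■

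**PROPOSITION 5.2.** *For every $\rho\in[2/3,1)$ there are a grid and constants $\theta,\alpha_0,p>0$, depending only on $M,\rho,b$, such that for $\alpha\le\alpha_0$ and large $P$ the run is fully anchored with probability at least $p$.*

*Proof.* Start with $k_1=\dots=k_M=3$, so that $\sum1/k_i\ge s$. Increase the $k_i$ by one, in rotation, until $\sum1/k_i<s$ for the first time. The last step changes some $k\ge3$ to $k+1$, and it lowers the sum by

$$\frac1{k(k+1)}\le\frac13\min_i\frac1{k_i}.$$

Divide $\Omega=[\omega,1-\omega]^M$ into $k_1\times\dots\times k_M$ cells. For all small $\omega$ this grid is admissible. There is also $\gamma>0$, independent of such $\omega$, with $\gamma\le\min\{\ell/10,\,s-\sigma_0\}$. Assume $2M\omega\le\gamma/4$, and apply Lemma 5.1 with $\theta<\omega$.

Condition on the event that the first $n$ patterns lie in $O_1,\dots,O_n$. Its probability is positive and does not depend on $P$ or $\alpha$. Let $t$ count the subsequent patterns, and let $m$ be the current largest box size. Initially $m\le\sigma_0+\gamma/4$.

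Every point of the unit cube is within distance $M\omega$ of a box. As long as $m\le\sigma_0+\gamma/2$, the nearest box is therefore eligible and no box is created. By Lemma 3.1(a), a pattern then increases $m$ by at most its distance $d$ from the nearest box. The open ball of radius $d$ about the pattern is uncovered, so $d\le Cv_t^{1/M}$. The conditional expected increase of $m$ is thus at most $Cv_t^{1+1/M}$.

Always $v_t\le2Mb\omega$, and the number of cells does not depend on $\omega$. By Lemma 4.1, the expected total increase of $m$, stopped when $m$ first exceeds $\sigma_0+\gamma/2$, is at most

$$C\omega+C\sum_{t\ge2}\min\{\omega,(\log t)/t\}^{1+1/M},$$

with $C$ independent of $\omega$. This tends to zero with $\omega$, by dominated convergence. Fix $\omega$ so that it is less than $\gamma/8$.

By Markov's inequality, with conditional probability at least $1/2$ we have $m\le\sigma_0+\gamma/2$ throughout the first presentation. Later patterns are covered, so they neither create boxes nor increase $m$. ■

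## 6. NUMBER OF LIST PRESENTATIONS

We now bound $\Lambda$. Theorem 6.1 gives a condition for one-pass learning of analog patterns. Propositions 6.1 and 6.2 give lower and upper bounds for anchored runs, and Theorem 6.2 combines them with Section 5.

**THEOREM 6.1.** *Under the assumptions of Section 2,*

$$\Pr(\Lambda>1)\le C\alpha P(\log P)^{4M+5}+o(1).$$

*Proof.* We may assume $\alpha^2P\le c_0$, since otherwise the bound is trivial for large $P$. Let $u$ be the bound on $U$ in Theorem 4.1, rounded up. In this proof a pattern is called covered or uncovered according to its state when first presented. Two patterns are *close* if they differ by at most $\alpha s$ in some coordinate. Consider two events:

$E_1$: some pattern is close to one of the first $u$ uncovered patterns preceding it.

$E_2$: some $\mathbf a_t$ is close to one of the first $u$ uncovered patterns of the run with $\mathbf a_t$ deleted.

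In each case a pattern is compared with at most $u$ points that are independent of it. Each event therefore has probability at most $2Mb\alpha suP$. Suppose that neither occurs and that $U\le u$.

No covered pattern changes a weight in the first presentation. Indeed, until the first such change every face lies at a coordinate of an uncovered pattern. By Lemma 3.1(b), the first such change would imply $E_1$.

Deleting a covered pattern therefore leaves the rest of the first presentation unchanged. Since $E_2$ fails, no covered pattern is close to an uncovered one. Since $E_1$ fails, no two uncovered patterns are close. Hence, at the end of the first presentation, no pattern lies at a distance in $(0,\alpha s]$ from a box. By Lemma 3.1(b), learning is complete. ■

We next record three properties of a random list. The third uses the usual first-moment count of increasing subsequences (see Hammersley, 1972).

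**LEMMA 6.1.** *Fix $0<\ell<1$. There are constants $C_1,C_2$, depending on $M,b,\ell$, such that with*

$$h=C_1(\log P)/P,\qquad r=8M^2h,\qquad k=\lceil C_2\log P\rceil,$$

*the following hold with high probability.*

(a) *Every box in the unit cube with one side at least $h$ and the others at least $\ell/2$ contains a pattern.*

(b) *Every slab $\{\mathbf x:y\le x_i\le y+h\}$ contains at most $k$ patterns.*

(c) *None of the first $P$ presentations has a subsequence of $k+1$ patterns along which some coordinate is monotone and changes by at most $r$ at each step.*

*Proof.* Every box in (a) contains one of $O(P)$ fixed lattice boxes with one side $h/2$ and the others $\ell/4$. Each of these is empty with probability at most $\exp(-Ph(\ell/4)^{M-1}/(2b))$, which is at most $P^{-2}$ for large $C_1$.

Every slab in (b) is covered by two of $O(P)$ fixed slabs of thickness $h$. Apply (4) to each of these with $y=2\log P$.

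For (c), condition on the presentation orders. In a given presentation, for a given coordinate and direction, the expected number of such subsequences is at most

$$\binom P{k+1}(br)^k\le P\,(ebPr/k)^k.$$

This is at most $P^{-2}$ if $k\ge\max\{e^2bPr,\,3\log P\}$. There are $2MP$ choices of presentation, coordinate, and direction. ■

The next two proofs use the following observation about an anchored run. Let cells $Y$ and $Y'$ share a face, and let $h\le\xi\le\ell/10$. Their *test box of depth* $\xi$ consists of the points that lie between $\xi$ and $2\xi$ beyond the current face of $R_Y$ in the direction of $Y'$, with all other coordinates in the middle halves of the ranges of $Y$.

By (A1), the test box lies in $Y'$ and has distance at least $\ell/4$ from every cell other than $Y$ and $Y'$. Thus it lies in $R_{Y'}$, and the only other grid box that can ever reach it is $R_Y$. Under Lemma 6.1(a), it contains a pattern.

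**PROPOSITION 6.1.** *Suppose that the run is anchored, that the conclusions of Lemma 6.1 hold, and that $P$ is large. If $\alpha\ge32M^2h/\theta$, then*

$$\Lambda\ge\frac3{16Mk\alpha}.$$

*Proof.* We may assume $\Lambda\le P$, since $1/\alpha\le P$. Put $\delta=4M^2h/\alpha$. From the moment of anchoring, follow the quantity

$$D=\max_{Y\text{ in the block}}\sigma(R_Y)-\sigma(R_Z).$$

Initially $D\ge\theta/4\ge2\delta$.

*Step 1: learning is not complete while $D\ge\delta$.* A cell attaining the maximum is joined to $Z$ by at most $M$ steps between cells of the block that share a face. At one such step, from $Y$ to $Y'$,

$$\sigma(R_{Y'})-\sigma(R_Y)\ge\delta/M.$$

Take a pattern in the test box of depth $h$. By (A2) and the observation above, $R_{Y'}$ is the only box containing it. Its distance from $R_Y$ is positive and at most $2h=\alpha(\delta/M)/(2M)$. By Lemma 3.1(c), presenting it would change a weight.

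*Step 2: $D$ decreases in small steps.* Boxes never shrink, so $D$ decreases only when $R_Z$ grows. By (A1), a pattern that enlarges $R_Z$ lies in another cell $Y$ of the block, and hence in $R_Y$. By Lemma 3.1(b), it enlarges $R_Z$ by at most $\alpha D$.

Consider the step at which $D$ falls below $2\delta$ for the last time. Just after it, $D\ge2\delta(1-\alpha)\ge7\delta/4$. By Step 1, $R_Z$ must subsequently grow by more than $3\delta/4$. Each subsequent enlargement is at most $2\alpha\delta=r$, so there are at least $3/(8\alpha)$ of them.

*Step 3: each presentation supplies few of these enlargements.* Each one moves at least one of the $2M$ faces of $R_Z$ to a coordinate of the presented pattern. Within one presentation, the patterns moving a given face form a monotone sequence in that coordinate, with steps at most $r$. By Lemma 6.1(c) there are at most $k$ of them. Therefore $2Mk\Lambda\ge3/(8\alpha)$. ■

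**PROPOSITION 6.2.** *Suppose that the run is fully anchored on the grid of Proposition 5.2, that the conclusions of Lemma 6.1 hold, and that $P$ is large. Then $\Lambda\le C(\log P)/\alpha$.*

*Proof.* Here $N$ is the number of cells, a constant. After the first presentation the largest size $m$ does not change, by Lemma 3.1(a). Hence

$$\Phi=\sum_Y\big(m-\sigma(R_Y)\big)$$

is nonincreasing, and $\Phi\le N$ by (A1).

At the start of any later presentation, some cells $Y,Y'$ sharing a face satisfy

$$g:=\sigma(R_{Y'})-\sigma(R_Y)\ge\Phi/N^2.$$

Put $\xi=\alpha g/(8M)$, which is at most $\ell/10$. Suppose that $\Phi\ge8MN^2h/\alpha$. Then $\xi\ge h$, so the test box of depth $\xi$ contains a pattern $\mathbf a$.

We claim that $R_Y$ grows by at least $\xi/2$ in this presentation. Suppose that it has not done so when $\mathbf a$ arrives. Then $R_{Y'}$ is the only box containing $\mathbf a$, its size exceeds that of $R_Y$ by at least $g/2$, and

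$$0<d(\mathbf a,R_Y)\le2\xi=\alpha(g/2)/(2M).$$

By Lemma 3.1(c), $\mathbf a$ enlarges a box. That box can only be $R_Y$, whose total growth in this presentation is then at least $\xi$. This proves the claim.

Each such presentation multiplies $\Phi$ by at most $1-\alpha/(16MN^2)$. So $\Phi<8MN^2h/\alpha$ after at most $C(\log P)/\alpha$ presentations.

From then on, each of the $2MN$ faces can move by at most $\Phi$. By Lemma 6.1(b), at most $Ck/\alpha$ patterns can move a given face, and each does so at most once. Every presentation up to the $\Lambda$th moves a face, so at most $C(\log P)/\alpha$ presentations remain. ■

**THEOREM 6.2.** *Under the assumptions of Section 2, there are positive constants $c,C,C_*,\alpha_0,p$, depending only on $M,\rho,b$, such that the following hold whenever*

$$C_*(\log P)/P\le\alpha\le\alpha_0.$$

(a) *With probability at least $p-o(1)$,*

$$\frac c{\alpha\log P}\le\Lambda\le\frac{C\log P}{\alpha}.$$

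(b) *If $\rho\ge1-1/(8M)$, the lower bound holds with probability at least*

$$1-\exp\big(-\kappa(1-\rho)^{-M}\big)-o(1),$$

*where $\kappa>0$ depends only on $M$ and $b$.*

*Proof.* For (a), intersect the events of Proposition 5.2 and Lemma 6.1, and apply Propositions 6.1 and 6.2. For (b), intersect the events of Proposition 5.1 and Lemma 6.1, and apply Proposition 6.1. ■

**COROLLARY 6.1.** *Let $\alpha=C_*(\log P)/P$. Then $\Lambda\le CP(\log P)^{4M+3}$ with high probability, and $\Lambda\ge cP/\log^2P$ with the probabilities given in Theorem 6.2.*

*Proof.* The upper bound follows from (3) and Theorem 4.1. The lower bound is a case of Theorem 6.2. ■

**REMARKS.** (1) Throughout the range of Theorem 6.2, the expected value of $\Lambda$ is at least $c/(\alpha\log P)$ for large $P$. Every $\alpha$ in this range satisfies $\alpha\le\rho/(1-\rho)$, so the same network learns every binary list in one pass.

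(2) The constants $p$ and $\kappa$ given by the construction are very small, and the list must be long relative to constants that depend on $M$ and $\rho$. The theorem therefore does not conflict with simulations on short lists.

(3) For a fixed $\rho$, we have not shown that the probability of slow learning tends to one. The upper bound $C(\log P)/\alpha$ has been proved only for fully anchored runs.

Table 1 gives the results when $\alpha$ is a fixed power of $P$.

**TABLE 1. Consequences of Theorems 6.1 and 6.2 for $\alpha=P^{-\eta}$, as $P\to\infty$**

| Range of $\eta$ | Range of $\rho$ | Presentations needed | Probability, up to $o(1)$ |
|---|---|---|---|
| $\eta>1$ | $[2/3,1)$ | $1$ | $1$ |
| $0<\eta<1$ | $[2/3,1)$ | $P^{\eta+o(1)}$ | at least $p$ |
| $0<\eta<1$ | $[1-1/(8M),1)$ | at least $cP^\eta/\log P$ | at least $1-e^{-\kappa(1-\rho)^{-M}}$ |

## 7. SUMMARY

We have studied fast-learning Fuzzy ART on independent analog patterns with a density bounded above and away from zero, for fixed $M\ge2$ and $2/3\le\rho<1$. Section 3 showed that stability on closely spaced data forces the categories in use toward a common size. Section 4 bounded the number of templates by a power of $\log P$, with high probability, when $\alpha^2P$ is small. Section 5 produced regions in which a difference of sizes can be removed only by small steps.

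Section 6 showed that one-pass learning holds with high probability when $\alpha$ is below $1/P$ by a suitable power of $\log P$. Once $\alpha$ reaches $C_*(\log P)/P$, nearly $P$ presentations are needed with probability bounded away from zero, and with probability near one when $\rho$ is close to 1. For analog data, a choice parameter intended to give one-pass learning must therefore be set according to the length of the list.
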